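# When Is Adam Simple? Linear Limits and a Critical Batch Size for Rich Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Vasudeva, Lee, Sharan and Soltanolkotabi found a planar Gaussian mixture on which a two-layer ReLU network collapses to a linear predictor under gradient flow but not under sign descent. We ask on which data, and at which batch sizes, Adam can collapse. We keep their network and correlation loss, and study mini-batch Adam with momentum on general smooth distributions in any dimension. With large batches, Adam can approach only linear predictors whose weights all have equal magnitude, unless an explicit curvature matrix vanishes. For Gaussian mixtures, aligning one axis with the input-label correlation removes these exceptions whenever there is a nonlinear signal. Small batches restore simplicity. When the nonlinear signal has small strength $\theta$, we prove almost sure convergence of every neuron and find a critical batch size $B_c\sim b_c^2/\theta^2$, with explicit $b_c$, at which the predictor learned by SGD becomes unstable for Adam. Momentum changes $B_c$ by less than a factor of three.

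## 1 Introduction

Neural networks trained by stochastic gradient descent (SGD) often rely on one simple feature and ignore others [Shah et al., 2020]. Vasudeva et al. [2025] proposed that Adam resists this *simplicity bias*. On a mixture of three Gaussians in the plane, they showed that gradient flow sends every neuron to $\pm e_1$, whereas sign descent splits the positive neurons between $(1,1)$ and $(1,-1)$.

Their theory uses population gradients, and covers momentum only when the clusters have zero variance. It is unclear how far the effect extends. DePavia et al. [2025] showed that after a rotation of the same data, sign descent can learn the linear predictor $\operatorname{sign}(x_1+x_2)$. Vasudeva et al. themselves observed a straighter decision boundary with batches of size 50. This raises the following question.

> *On which data, and at which batch sizes, can Adam collapse to a linear predictor?*

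Our answer starts from a symmetry of the ReLU. Neurons at $v$ and $-v$ with opposite output signs see exactly opposite curvature. SGD can tolerate the resulting instability, because the growth of the weights hides it. Adam multiplies it by the square root of the batch size. Our contributions are as follows.

- **A condition for linear limits on general data.** With large batches, Adam almost surely avoids every linear predictor that is not a sign vector, unless a block of the Hessian vanishes (Theorem 1). This accounts for both the example of Vasudeva et al. and the form of the counterexample of DePavia et al.
- **A basis in which Adam provably resists collapse.** Suppose $\mathbb E[yx]$ lies along an axis. On Gaussian mixtures, any nonlinear signal, however weak, then keeps large-batch Adam away from all linear predictors (Theorem 2).
- **The critical batch size.** For weak nonlinear signals, we identify all limiting neurons and the sharp threshold at which SGD's solution loses stability (Theorem 3). We compute it for the original Gaussian mixture, and for a task where crossing it takes the decoded minority error from $1/2$ to nearly zero.

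## 2 Setup

The network is $f(W;x)=\sum_{k=1}^m a_k(w_k^\top x)_+$, with $x\in\mathbb R^d$, $d\ge2$, and fixed signs $a_k=\pm1$, both of which occur. Labels are $y=\pm1$ and the loss is $-yf(W;x)$. Each step draws a fresh batch of $B$ samples, shared by all neurons. For a neuron $w$ of sign $a$, let $G_t$ be the batch average of $aX(w_t)$, where
$$X(w)=yx\,\mathbb 1[w^\top x\ge0].$$

**SGD.** The update is $w_{t+1}=w_t+\eta G_t$, with constant $\eta>0$.

**Adam.** The update is $w_{t+1}=w_t+\eta\hat M_t/\sqrt{\hat V_t+\epsilon}$, coordinatewise. Here $\hat M_t$ and $\hat V_t$ are the bias-corrected moving averages of $G_t$ and $G_t^2$ [Kingma and Ba, 2015]. We fix $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. We take $\epsilon=\epsilon(B)>0$, with $B\epsilon\to0$ as $B\to\infty$.

**Dataset.** A density $\rho(x,y)$ is *regular* if $\rho(\cdot,1)$ and $\rho(\cdot,-1)$ are strictly positive Schwartz functions. Examples are finite mixtures of nondegenerate Gaussians, and any bounded two-class data with added Gaussian noise. Put
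$$F(w)=\mathbb E[y(w^\top x)_+]=\tfrac12w^\top\mathbb E[yx]+N(w),\qquad N(w)=\tfrac12\mathbb E\big[y\,|w^\top x|\big].$$
We call $N$ the *nonlinear signal*. The gradient and Hessian of $F$ are
$$g(w)=\mathbb EX(w),\qquad H(w)=\frac1{|w|}\sum_y\int_{w^\perp}y\,xx^\top\rho(x,y)\,dS(x).$$
For $w\ne0$ they satisfy
$$g(w)+g(-w)=\mathbb E[yx],\qquad H(-w)=H(w).\tag{1}$$
If $w_t$ is a negative neuron, then $-w_t$ is a positive neuron for the reflected data $(-x,-y)$, whose objective is $-F(-w)$. It therefore suffices to analyze positive neurons.

**Limits.** Let $u_t=w_t/(\eta t)$. A nonzero limit of $u_t$ is the neuron's *feature*. The network *collapses onto* $v$ if every neuron has a feature that is a positive multiple of $a_kv$. It then predicts $\operatorname{sign}(v^\top x)$.

Almost sure statements below hold for every initialization and every $\eta$. To say that a limit actually occurs, we use independent initial weights $w_k\sim\mathcal N(0,I)$ and uniform signs. A set is *populated by sign $a$* if, for some $p>0$, at least $pm$ neurons of sign $a$ have all limit points of $u_t$ in that set, with probability tending to one as $m\to\infty$ and $\eta\to0$.

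## 3 Theoretical Results

All proofs are in Appendix A.

### 3.1 The Mean Adam Update

Let $p_k=(1-\beta_1)\beta_1^k$ and $q_k=(1-\beta_2)\beta_2^k$. For a scalar gradient history $G=(G_0,G_1,\dots)$, most recent first, define
$$\|G\|_q^2=\sum_kq_kG_k^2,\qquad A_\epsilon(G)=\frac{\sum_kp_kG_k}{\sqrt{\epsilon+\|G\|_q^2}}.$$
Let $h_j(u)$ be the mean of $A_\epsilon$ when the $G_k$ are independent batch averages of $X_j(u)$. This is the Adam vector field of Dereich and Jentzen [2024]. Here it depends only on the direction of $u$, and the relevant flow is
$$\dot u=h(u)-u.\tag{2}$$
A compact invariant set is *internally chain transitive* if any two of its points can be joined within it by arbitrarily long orbit segments separated by arbitrarily small jumps. We call an equilibrium *unstable* if its Jacobian has an eigenvalue with positive real part.

**Proposition 1 (Limit dynamics).** *Let $\rho$ be regular and fix any $B$. Then $h$ is smooth on $\mathbb R^d\setminus\{0\}$, and positive neurons satisfy the following.*

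*(a) Almost surely on the event $\liminf|u_t|>0$, the limit set of $u_t$ is internally chain transitive for (2).*

*(b) Almost surely, $u_t$ does not converge to a nonzero unstable equilibrium.*

*(c) If the flow maps a nonempty compact set $R\not\ni0$ into its interior at all positive times, then every neighborhood of $R$ is populated. In particular, every linearly stable equilibrium is populated.*

For independent standard Gaussians $Z_k$, define
$$\psi(\tau)=\mathbb EA_0(\tau+Z_0,\tau+Z_1,\dots),\qquad c_\beta=\psi'(0).$$

**Proposition 2 (Gaussian response).** *There is a positive sub-Gaussian random variable $\mathcal R$ with $\psi(\tau)=\mathbb E\operatorname{erf}(\mathcal R\tau)$. Moreover, $1\le c_\beta^{-2}\le3-2\beta_2$.*

Thus $\psi$ is smooth and odd, $\psi'>0$, and $\psi$ is strictly concave on $(0,\infty)$. Also $\psi(\pm\infty)=\pm1$ and $\psi'(\pm\infty)=0$.

**Proposition 3 (Large-batch field).** *Consider regular densities $\rho_n$, unit vectors $u_n$ and batch sizes $B_n\to\infty$. Suppose $X_j(u_n)$ has bounded third absolute moments, its standard deviation tends to $s>0$, and $\sqrt{B_n}\,\mathbb EX_j(u_n)/s\to\tau\in[-\infty,\infty]$. Then $h_j(u_n)\to\psi(\tau)$ and*
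$$\nabla h_j(u_n)=\sqrt{B_n}\sum_y\int_{u_n^\perp}\kappa_n(yx_j)\,yx_j\,x\,\rho_n(x,y)\,dS(x).\tag{3}$$
*The continuous functions $\kappa_n$ are uniformly bounded and converge locally uniformly to the constant $\psi'(\tau)/s$.*

### 3.2 Large Batches

**Theorem 1.** *Let $\rho$ be regular, let $v$ be a unit vector, and put $S=\{j:|v_j|<\|v\|_\infty\}$. Suppose that*
$$\mathbb E[yx_S]\ne0\quad\text{or}\quad H_{SS}(v)\neq0.$$
*Then there are a sign $a$ and constants $\delta,B_0>0$ with the following property. For every $B\ge B_0$, almost surely no Adam neuron of sign $a$ has a feature whose direction is within $\delta$ of $av$.*

The proof shows that stability of a positive neuron near $v$ requires $H_{SS}(v)\preceq0$. By (1), stability of a negative neuron near $-v$ requires the reverse inequality.

In particular, Adam avoids the predictor $\operatorname{sign}(x_1)$ unless the two classes have identical unnormalized second moments on the hyperplane $x_1=0$. Consider the mixture of Vasudeva et al. It has positive clusters at $(\mu_1,\pm\mu)$, each of mass $1/4$, and a negative cluster at $(-\mu_3,0)$. All have covariance $\sigma^2I$, and
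$$\mu_1=\tfrac\mu2(\omega-\omega^{-1}),\qquad\mu_3=\tfrac\mu2(\omega+\omega^{-1}).\tag{4}$$
With $\phi$ the standard normal density,
$$H_{22}(e_1)=\tfrac1{2\sigma}\big[(\sigma^2+\mu^2)\phi(\mu_1/\sigma)-\sigma^2\phi(\mu_3/\sigma)\big]>0$$
for all parameters, so Theorem 1 always applies.

Sign vectors, for which $S$ is empty, are a necessary exception. For $x\sim\mathcal N(y\mathbf 1,I)$ and its small regular perturbations, every coordinate of $g$ is bounded below by a positive constant. Then $h\to\mathbf 1$ uniformly, and all neurons end within $o(1)$ of $a\mathbf 1$, by Lemma 1 and (8) below. One reflection of the inputs, sending $\mathbb E[yx]$ to the first axis, removes this exception.

**Theorem 2.** *Let each class be a finite mixture of nondegenerate Gaussians. Suppose $\mathbb E[yx]=\nu e_1$ with $\nu>0$, and $F$ takes both signs. Let $K_a$ be the set of maximizers of $\frac\nu2w_1+aN(w)$ on $[-1,1]^d$.*

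*(a) If $N\equiv0$, then for each $\delta>0$ and all large $B$, the limit points of an Adam neuron of sign $a$ are almost surely within $\delta$ of $ae_1$.*

*(b) Otherwise, $K_+$ and $K_-$ are disjoint compact subsets of the boundary of the cube. For all large $B$, any given neighborhood of $aK_a$ is populated by sign $a$.*

In case (b), a constant fraction of the neurons stays a fixed angle away from any proposed collapse. This angle does not shrink with the signal. If $|\partial_1N|<\nu/2$ everywhere, then $K_+$ and $K_-$ are the maximizers and minimizers of $N$ on the face $w_1=1$, and scaling $N$ down does not move them. For SGD, the law of large numbers puts all limit points within $\sup|\nabla N|$ of $\frac\nu2ae_1$.

### 3.3 The Critical Batch Size

A weaker signal does require a larger batch. Write $x=(x_1,x_\perp)$.

**Assumption 1 (Weak signal).** The densities $\rho_\theta=\rho^0+\theta\rho^1_\theta$ are regular and invariant under $x_\perp\mapsto-x_\perp$. As $\theta\downarrow0$, the signed densities $\rho^1_\theta$ converge to $\rho^1$ in Schwartz space. Under the probability density $\rho^0$, both labels occur, $\mathbb E_0[yx_1]>0$, and one of the following holds:

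- **(A)** $(x,y)$ and $(-x,-y)$ have the same law.
- **(B)** For some $\gamma>0$, $yx_1>(1+\gamma)\|x_\perp\|_1$ almost surely.

For example, $\rho^0$ can be a majority group on which $x_1$ is a shortcut, mixed with a minority group of mass $\theta$. Let $F^1$ be defined like $F$, with $\rho^1$ in place of $\rho$. For $j\ge2$, put $s_{a,j}=\mathbb E_0[x_j^2\mathbb 1[ax_1\ge0]]^{1/2}$ and $D_a=\operatorname{diag}(s_{a,j})$. Define
$$J_a(z)=b\,aF^1\big(a(1,z)\big)-\sum_{j\ge2}s_{a,j}\int_0^{z_j}\psi^{-1}(r)\,dr,\qquad z\in(-1,1)^{d-1}.$$
Let $H^1$ be the Hessian of $z\mapsto F^1(1,z)$ at $0$.

**Theorem 3.** *Under Assumption 1, the following hold for all sufficiently small $\theta$. In (b) and (c), we run Adam with $B\to\infty$ and $\theta\sqrt B\to b\in[0,\infty)$.*

*(a) At every batch size, SGD almost surely collapses onto $e_1$.*

*(b) Suppose the critical points of $J_a$ are nondegenerate. To each local maximum $z$ corresponds a deterministic point $a(1,z)+o(1)$, which lies exactly on the first axis if $z=0$. Every neuron of sign $a$ converges almost surely to one of these points, and each of them is populated.*

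*(c) Suppose $H^1\ne0$, and define $b_c\in(0,\infty)$ by*
$$b_c^{-1}=c_\beta\max_{a=\pm1}\lambda_{\max}\big(aD_a^{-1/2}H^1D_a^{-1/2}\big).$$
*If $b<b_c$, then for both signs a positive multiple of $ae_1$ is linearly stable and populated. If $b$ is small enough, Adam almost surely collapses onto $e_1$. If $b>b_c$, it almost surely does not.*

So the critical batch size is $b_c^2/\theta^2$. Momentum enters only through $c_\beta^{-2}$, which lies in $[1,1.002]$ when $\beta_2=0.999$. Averaging many past gradients therefore cannot replace a larger batch.

**Corollary 1 (Gaussian data).** *Consider Adam on the planar mixture (4), with $B\to\infty$ and $B/B_c\to\lambda\in[0,\infty)$.*

*(a) Fix $\sigma=1$ and $\nu=\mu\omega/2\in(0,1]$, let $\omega\to\infty$, and put*
$$B_c=\frac{\pi e^{\nu^2}}{9c_\beta^2\nu^4}\,\omega^4.$$
*If $\lambda<1$, Adam almost surely collapses onto $e_1$. If $\lambda>1$, there is $z_*\in(0,1)$ such that every positive neuron converges almost surely to one of the two points $(1,\pm z_*)+o(1)$. Both are populated, and when both occur the limiting decision boundary is nonlinear.*

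*(b) Fix $\mu$ and $\omega>1$, let $\sigma\to0$, and put*
$$B_c=4\pi c_\beta^{-2}(\sigma/\mu)^2e^{\mu_1^2/\sigma^2}.$$
*If $\lambda<1$, a positive multiple of $e_1$ is populated by positive neurons. If $\lambda>1$, almost surely no positive neuron has such a feature.*

The last result concerns decoded accuracy, that is, accuracy after refitting the output layer. Let $d=3$ and $\rho_\theta=(1-\theta)\rho^0+\theta\rho^{\min}$. The majority $\rho^0$ satisfies Assumption 1(B), with all $s_{a,j}=s$. The minority has uniform labels and, for some $\zeta\in(0,1)$,
$$x\mid y=1\sim\mathcal N(0,\operatorname{diag}(\zeta^2,1,\zeta^2)),\qquad x\mid y=-1\sim\mathcal N(0,\operatorname{diag}(\zeta^2,\zeta^2,1)).$$

**Corollary 2 (Minority group).** *In the regime of Theorem 3, $b_c=2\sqrt{2\pi}\,s\zeta/(c_\beta(1-\zeta^2))$. For SGD, and for Adam with $b<b_c$, every classifier built on the limiting features has minority error $1/2$. For $b>b_c$, Adam populates four features on which some output layer has majority error $0$ and minority error at most $3\zeta/z_*$. Here $z_*=z_*(b)\to1$ as $b\to\infty$.*

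## 4 Related Work

**Simplicity bias of GD.** Maennel et al. [2018] showed that small neurons first align with extremal directions of $F$. Lyu et al. [2021] proved convergence to a linear classifier on separable data with the symmetry in Assumption 1(A). Our majority-minority model resembles the noisy linear coordinate of Shah et al. [2020].

**Rich features under Adam.** The closest works are Vasudeva et al. [2025] and DePavia et al. [2025]. Their results on decision boundaries concern population gradients on one family of planar mixtures. DePavia et al. also propose a data-dependent change of basis. They prove its equivariance and show empirically that it restores richness. Theorem 2 gives a guarantee for a different change of basis. Treny Ortega [2026] studies the basis dependence of shortcuts under AdamW, mainly through experiments.

**Implicit bias of Adam.** The role of the cube is known from linear classification [Zhang et al., 2024], the Frank–Wolfe view of weight decay [Xie and Li, 2024], and homogeneous networks [Tsilivis et al., 2025; Gronich and Vardi, 2026]. The results for networks give first-order conditions for full-batch limits. Theorem 1 needs second-order information.

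**Mini-batch Adam.** Batch size is known to affect Adam's bias [Baek et al., 2025; Cattaneo and Shigida, 2026]. Balles and Hennig [2018] and Orvieto and Gower [2025] interpret Adam as a sign update damped by noise. An error-function drift for sign descent appears in Compagnoni et al. [2025]. We use the vector field of Dereich and Jentzen [2024], and $J_a$ has the form of the energy of Hopfield [1984]. Proposition 1 adapts the Poisson-equation method [Benveniste et al., 1990] and the arguments for avoiding unstable points of Pemantle [1990] and Brandière and Duflo [1996].

## 5 Conclusion

Under correlation loss, Adam's resistance to linear predictors is a general consequence of the ReLU symmetry (1). Apart from degenerate cases, only sign vectors escape it. This resistance needs a batch size of order the inverse square of the nonlinear signal, and well below that scale Adam learns the same predictor as SGD. It remains open whether a similar threshold governs the logistic loss.

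## A Omitted Proofs

### A.1 The Mean Adam Update

Since $\sum p_k^2/q_k<\infty$, the numerator of $A_\epsilon$ is a bounded linear functional for $\|\cdot\|_q$. Hence the Fréchet derivatives in this norm satisfy, uniformly in $\epsilon\ge0$,
$$\|D^nA_\epsilon(G)\|\le C_n(\epsilon+\|G\|_q^2)^{-n/2},\qquad n\ge0.\tag{5}$$
In particular, $|\partial_kA_\epsilon|\le C\sqrt{q_k}\,(\epsilon+\|G\|_q^2)^{-1/2}$. For continuous $\varphi$ of polynomial growth, differentiating the moving half-space gives
$$\nabla_w\mathbb E\varphi(X_j(w))=\frac1{|w|}\sum_y\int_{w^\perp}\big(\varphi(yx_j)-\varphi(0)\big)\,x\,\rho\,dS.\tag{6}$$

**Proof of Proposition 1.** Constants may depend on $\rho,B,\epsilon,\beta_1,\beta_2$.

*Smoothness.* Let $h^{(n)}$ be the mean update for $n$ fresh batches followed by zeros. Locally, choose rotations $O_u$, smooth in $u$, with $O_ue_1=u/|u|$. Substitute $x=O_ux'$ in every sample. The indicators no longer depend on $u$, so derivatives fall only on the Schwartz densities and the arguments of $A_\epsilon$. By (5), the derivatives of $h^{(n+1)}-h^{(n)}$ of order $r$ are locally bounded by $C_r(n+1)^{C_r}\sqrt{q_n}$. These bounds are summable, so $h$ is smooth.

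*Martingale decomposition.* Start the clock at an integer $T\ge1$, which does not affect the limit points of $u_t$. Let $\mathcal F_t$ be the history before step $t$, and $\chi_t$ the pair of uncorrected moment estimates. Write $A(\chi)$ for the corresponding value of $A_\epsilon$. Step $t$ equals $\eta A(\chi_{t+1})$, up to a bias-correction error $O(\eta\beta_2^{t-T})$.

Let $\bar x_t$ be the batch average of $|x|$, set to zero before time $T$, and put
$$\Lambda_t=1+\sum_{k\ge0}\beta_2^{k/2}\bar x_{t-1-k}.$$
This bounds the $\|\cdot\|_q$-norm of each coordinate's history. Given $\mathcal F_n$ with $n\le t$, its $L^r$ norm is at most $C_r+\beta_2^{(t-n)/2}\Lambda_n$.

Let $\chi^{(k)}$ result from $\chi$ after $k$ fresh gradients, all evaluated at $u$. Define
$$\Pi(u,\chi)=\sum_{k\ge1}\big(\mathbb EA(\chi^{(k)})-h(u)\big).$$
For $\chi=\chi_t$, the $k$th term is $h^{(k)}(u)-h(u)$ plus the mean of a function of the fresh gradients bounded by $C\beta_2^{k/2}\Lambda_t$. For unit $u,u'$, the laws of those gradients differ by at most $Ck|u-u'|$ in total variation, since they agree unless a sample lies between the two hyperplanes. So on the sphere, $\Pi(\cdot,\chi_t)$ is bounded by $C\Lambda_t$ and is $C\Lambda_t$-Lipschitz.

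By the definition of $\Pi$,
$$\xi_t=A(\chi_{t+1})-h(u_t)+\Pi(u_t,\chi_{t+1})-\Pi(u_t,\chi_t)$$
is a martingale difference, and $|\xi_t|\le C\Lambda_{t+1}$. Put $\tilde u_t=u_t+\Pi(u_t,\chi_t)/t$. While $u_t$ is bounded away from zero, substitution gives
$$\tilde u_{t+1}=\tilde u_t+\frac{h(\tilde u_t)-\tilde u_t+\xi_t}{t+1}+O\Big(\frac{\Lambda_{t+1}}{t^2}+\frac{\beta_2^{t-T}}t\Big).\tag{7}$$

*Part (a).* The martingale $\sum\xi_t/(t+1)$ is bounded in $L^2$, and the error bounds in (7) have finite expected sum. Also $u_t$ is bounded and $\Lambda_t/t\to0$ almost surely. A bounded Euler scheme for a Lipschitz field, with steps $1/(t+1)$ and a convergent sum of perturbations, has an internally chain transitive limit set [Benaïm, 1999, Proposition 4.1 and Theorem 5.7]. Apply this on each event $\liminf|u_t|>1/n$, after smoothing $h$ near zero.

*Part (c).* Suppose the initial weight lies in the cone over the interior of $R$. For small $\eta$ we can choose $T$ with $u_T\in R$, and $T\to\infty$ as $\eta\to0$. By Doob's inequality, the supremum of the partial sums of the perturbations in (7) then tends to zero in probability. So does $\sup_t\Lambda_t/t$.

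Split the clock $\sum1/(t+1)$ into windows of length between 1 and 2. Over any such window, the flow carries $R$ into a fixed compact subset of its interior. When the perturbations are small, Grönwall's inequality shows inductively that $\tilde u_t$ ends each window in $R$, and that $u_t$ stays arbitrarily close to $R$.

The cone has positive Gaussian measure. By Markov's inequality, the fraction of neurons that start in it and fail tends to zero in probability. This step needs no independence between trajectories. For a linearly stable equilibrium, take $R$ to be a small Lyapunov ellipsoid and apply (a).

*Part (b).* Let $u^*\ne0$ be unstable. The center-stable manifold theorem [Kelley, 1967] gives a locally invariant $C^3$ graph over the center-stable subspace, tangent to it at $u^*$. Let $Y$ be the unstable coordinate minus the graph function. On a small closed ball $U$ about $u^*$, the map $Y$ is a submersion and
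$$DY(u)\,(h(u)-u)=Q(u)Y(u).$$
Here $Q$ is continuous and $Q(u^*)$ has the unstable spectrum. After a linear change of $Y$ and shrinking $U$, we have $Q+Q^\top\succeq cI$ on $U$.

We first check that the noise is nondegenerate. Given $\mathcal F_t$, we have $\xi_{t,j}=\Gamma_j(G_{t,j})$ for a continuous function $\Gamma_j$. Changing $G_{t,j}$ from $-1$ to $1$ preserves every denominator in $A(\chi_{t+1})+\Pi(u_t,\chi_{t+1})$ and raises the $k$th numerator by $2p_k$. So $\Gamma_j$ is nonconstant. Since $\rho>0$, the vector $G_t$ has full support, and no nontrivial linear combination of the $\xi_{t,j}$ is constant. By continuity and compactness, for each $\Lambda_*$ there is $c>0$ with
$$\operatorname{Cov}(\xi_t\mid\mathcal F_t)\succeq cI\quad\text{whenever }u_t\in U,\ \Lambda_t\le\Lambda_*.$$

Fix $n_0$. Let $I_t=\mathbb 1[u_t,\tilde u_t\in U]$, and let $\mathcal E$ be the event that $I_t=1$ and $\Lambda_t\le t^{1/8}$ for all $t\ge n_0$. Set $Q_t=Q(\tilde u_t)$ if $I_t=1$, and $Q_t=Q(u^*)$ otherwise. For $n\ge n_0$, define
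$$P_t=\Big(I+\frac{Q_t}{t+1}\Big)\cdots\Big(I+\frac{Q_n}{n+1}\Big),\qquad\Xi=\sum_{t\ge n}\frac{I_tP_t^{-1}DY(\tilde u_t)\xi_t}{t+1}.$$
On $\mathcal E$, Taylor expansion of (7) gives
$$Y(\tilde u_{t+1})=\Big(I+\frac{Q_t}{t+1}\Big)Y(\tilde u_t)+\frac{DY(\tilde u_t)\xi_t}{t+1}+O(t^{-7/4}).$$
We have $\|P_t^{-1}\|\le1$ and $P_t^{-1}\to0$. Multiplying by $P_t^{-1}$ and summing shows that $|Y(\tilde u_n)+\Xi|\le Cn^{-3/4}$ on $\mathcal E$.

Now condition on $\mathcal F_n$, with $n$ large, and suppose $\mathbb P(\mathcal E\mid\mathcal F_n)\ge3/4$. This forces $I_n=1$ and $\Lambda_n\le n^{1/8}$. For $2n\le t\le3n$ we have $\|P_t\|\le C$. For a large fixed $\Lambda_*$, the event $\{I_t=1,\Lambda_t\le\Lambda_*\}$ has conditional probability at least $1/2$ at these times. Orthogonality of increments and Burkholder's inequality give
$$\mathbb E[\Xi\mid\mathcal F_n]=0,\qquad\mathbb E[|\Xi|^2\mid\mathcal F_n]\ge c/n,\qquad\mathbb E[|\Xi|^4\mid\mathcal F_n]\le C/n^2.$$
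By the Paley–Zygmund inequality, $|Y(\tilde u_n)+\Xi|^2\ge c/(2n)$ with conditional probability at least a constant $c'>0$. This is incompatible with $\mathcal E$ for large $n$.

Hence $\mathbb P(\mathcal E\mid\mathcal F_n)\le\max(3/4,1-c')$ for all large $n$, and Lévy's zero-one law gives $\mathbb P(\mathcal E)=0$. By Borel–Cantelli, $\Lambda_t\le t^{1/8}$ eventually. So almost surely $u_t$ has no limit in the interior of $U$. Countably many such interiors cover all nonzero unstable equilibria. ∎

**Proof of Proposition 2.** Use $V^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-sV}ds$. Fubini's theorem applies because $\sum p_k/\sqrt{q_k}<\infty$. Put
$$\ell_k=(1+2sq_k)^{-1},\qquad r^2=s\sum q_k\ell_k=\tfrac12\sum(1-\ell_k).$$
Then $r$ increases from $0$ to $\infty$, with $d(r^2)/ds=\sum q_k\ell_k^2$. Gaussian integration gives
$$\psi(\tau)=\frac\tau{\sqrt\pi}\int_0^\infty s^{-1/2}\Big(\sum p_k\ell_k\Big)\prod\ell_k^{1/2}\,e^{-\tau^2r^2}ds=\frac{2\tau}{\sqrt\pi}\int_0^\infty\Omega\,e^{-\tau^2r^2}dr,$$
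where
$$\Omega=\frac{(\sum p_k\ell_k)(\sum q_k\ell_k)^{1/2}\prod\ell_k^{1/2}}{\sum q_k\ell_k^2},\qquad\Omega|_{s=0}=1.$$
Let $\lambda_k=2q_k\ell_k$, which decreases in $k$. Write $\langle\lambda\rangle_\alpha$ for its average with weights proportional to $\alpha_k$. Since $d\ell_k/ds=-\lambda_k\ell_k$,
$$-\frac d{ds}\log\Omega=\langle\lambda\rangle_{p\ell}+\tfrac12\langle\lambda\rangle_{q\ell}+\tfrac12\sum_k\lambda_k-2\langle\lambda\rangle_{q\ell^2}.$$
The ratios of $p_k\ell_k$ and $q_k\ell_k$ to $q_k\ell_k^2$ are nonincreasing in $k$, because $\beta_1\le\beta_2$. By Chebyshev's association inequality, the first two averages are at least $\langle\lambda\rangle_{q\ell^2}$. So is $\lambda_0$. The right side is therefore at least $\frac12\sum_{k\ge1}\lambda_k>0$.

Thus $\Omega$ decreases, and $\Omega\le\prod_{k\ge1}\ell_k^{1/2}\le e^{1/2-r^2}$. Define $\mathcal R$ by $\mathbb P(\mathcal R>r)=\Omega$. The integral formula becomes $\psi(\tau)=\mathbb E\operatorname{erf}(\mathcal R\tau)$.

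For the slope, let $V=\sum q_kZ_k^2$. Since $\mathbb E[Z_k^2e^{-sV}]=\ell_k\prod_l\ell_l^{1/2}$, we get $c_\beta=\sum p_k\mathbb E[Z_k^2V^{-1/2}]$. The association inequality gives $\sum p_k\ell_k\le\sum q_k\ell_k$, so $c_\beta\le\mathbb E\sqrt V\le1$. Jensen's inequality under the probability measure $Z_k^2\,d\mathbb P$ gives
$$\mathbb E[Z_k^2V^{-1/2}]\ge(1+2q_k)^{-1/2}\ge(3-2\beta_2)^{-1/2}.\qquad∎$$

**Proof of Proposition 3.** Rescale the history to $\hat G_k=\sqrt{B_n}G_k/s$. This replaces $\epsilon$ by $\epsilon'=B_n\epsilon/s^2\to0$.

Apply the product rule and (6) to each of the $B_n$ samples in each batch. Do this first for finite histories, then pass to the limit using (5). We obtain (3) with
$$\kappa_n(t)=\frac1s\sum_k\int_0^1\mathbb E\,\partial_kA_{\epsilon'}(\hat G^{k,rt})\,dr.$$
Here $\hat G^{k,rt}$ is the history in which one sample gradient of batch $k$ is replaced by the number $rt$.

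By the central limit theorem, there is $\alpha>0$ with $\mathbb P(|\hat G_l|<\alpha)\le\beta_2/2$ for large $n$. Considering the first index $l\ne k$ with $|\hat G_l|\ge\alpha$ gives
$$\mathbb E\Big(\sum_{l\ne k}q_l\hat G_l^2\Big)^{-1}\le\sum_{i\ge0}\frac{(\beta_2/2)^i}{\alpha^2q_{i+1}}<\infty.$$
By (5), $\|\partial_kA_{\epsilon'}\|_{L^2}\le C\sqrt{q_k}$, whatever occupies slot $k$. This bounds $\kappa_n$, and lets us pass limits through both the expectations and the sum.

If $\tau$ is finite, couple the entries independently so that $\hat G_k\to\tau+Z_k$ in $L^2$. Then $\hat G$ and $\hat G^{k,rt}$ converge in probability in $\|\cdot\|_q$, uniformly for bounded $t$. Hence $h_j\to\psi(\tau)$ and
$$s\kappa_n(t)\to\sum_k\mathbb E\,\partial_kA_0(\tau+Z)=\psi'(\tau),$$
where the same $L^2$ bound justifies differentiating $\psi$.

If $\tau=\pm\infty$, then $\hat G/\mathbb E\hat G_0\to(1,1,\dots)$ in probability in $\|\cdot\|_q$. So $A_{\epsilon'}\to\pm1$, and $\partial_kA_{\epsilon'}\to0$ by (5). ∎

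### A.2 Large Batches

Every point $u(0)$ of a compact invariant set of (2) lies on a bounded complete orbit. Hence
$$u(0)=\int_{-\infty}^0e^sh(u(s))\,ds.\tag{8}$$

**Proof of Theorem 1.** Suppose the conclusion fails for $a=1$. By Proposition 1(a) and (b), there are $B_n\to\infty$ and equilibria $u_n\neq0$, none unstable, whose directions $\bar u_n$ tend to $v$.

Let $s_j>0$ be the standard deviation of $X_j(v)$. Pass to a subsequence on which $\sqrt{B_n}g_j(\bar u_n)/s_j\to\tau_j\in[-\infty,\infty]$ for every $j$. By Proposition 3,
$$u_n=h(\bar u_n)\to u:=(\psi(\tau_j))_j.$$
If $\tau_j$ is infinite, then $|u_j|=1=\|u\|_\infty$ and $u$ is a positive multiple of $v$, so $j\notin S$. Thus $\tau_j$ is finite on $S$, which gives $g_S(v)=0$.

By (3) and dominated convergence,
$$B_n^{-1/2}Dh(\bar u_n)\to\Delta H(v),\qquad\Delta=\operatorname{diag}(\psi'(\tau_j)/s_j).$$
The diagonal of $\Delta$ is nonnegative, and positive on $S$. If $H_{SS}(v)$ had a positive eigenvalue, so would $\Delta^{1/2}H(v)\Delta^{1/2}$, and hence $\Delta H(v)$. The Jacobian of (2) at $u_n$ is $Dh(\bar u_n)/|u_n|-I$, and $|u_n|$ is bounded. So $u_n$ would be unstable for large $n$. Therefore $H_{SS}(v)\preceq0$.

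If the conclusion also fails for $a=-1$, the same argument for $-F(-w)$ gives $g_S(-v)=0$ and $H_{SS}(-v)\succeq0$. By (1), $\mathbb E[yx_S]=0$ and $H_{SS}(v)=0$, contrary to the hypothesis. ∎

**Proof of Theorem 2.** (a) Here $g=\frac\nu2e_1$ away from zero. By Proposition 3 and compactness of the sphere, $h\to e_1$ uniformly. Lemma 1, Proposition 1(a) and (8) give the claim.

(b) Put $F_a(w)=aF(aw)=\frac\nu2w_1+aN(w)$. Both maxima are positive, so by homogeneity $K_+$ and $K_-$ lie on the boundary of the cube.

Suppose $u\in K_+\cap K_-$. For every $w$ on the face $w_1=1$,
$$F_+(w)+F_-(w)=\nu\ge\nu u_1=F_+(u)+F_-(u).$$
So $w$ maximizes both functions, and $N$ is constant on the face. Then $N(w)=cw_1$ on an open cone. For Gaussian mixtures, $N$ is real analytic on the connected set $\mathbb R^d\setminus\{0\}$, so this identity holds everywhere. Since $N$ is even, $N\equiv0$. This proves disjointness.

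It remains to find a set $R$ for Proposition 1(c). Take $a=1$. By Sard's theorem, there are levels $\ell\in(0,\max F)$ arbitrarily close to the maximum that are not critical values of $F$ on any face of the cube.

On the cube, $F(u)=u^\top g(u)\le\|g(u)\|_1$. Equality forces $g_j(u)=0$ whenever $|u_j|<1$, which makes $u$ critical on its face. By compactness, for small $\delta>0$ the difference $\|g\|_1-F$ has a positive lower bound on $\{F=\ell,\ \|u\|_\infty\le1+\delta\}$. Put
$$R=\{F\ge\ell,\ \|u\|_\infty\le1+\delta\}.$$
By Proposition 3 and compactness, $g^\top h\to\|g\|_1$ uniformly, and $\|h\|_\infty<1+\delta$ for large $B$. So the flow strictly improves every active constraint on the boundary of $R$, and Proposition 1(c) applies. The sets $R$ shrink to $K_+$ as $\ell\uparrow\max F$ and $\delta\downarrow0$. Reflection handles $a=-1$. ∎

### A.3 The Critical Batch Size

**Proof of Theorem 3.** Assumption 1 is preserved by reflection, so take $a=1$ and drop this index. Let $\mathcal C=\{u:\|u_\perp\|_\infty<(1+\gamma)u_1\}$, with $\gamma=1$ in case (A). Write $g^0(u)=\mathbb E_0X(u)$. We use two facts.

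1. For all $u$, $g_1^0(u)\ge c>0$ and $|g_j^0(u)|\le g_1^0(u)$.
2. The law of $X(u)$ under $\rho^0$ is the same for all $u\in\mathcal C$, and its coordinates $j\ge2$ are centered.

In case (A), for $u\ne0$, the vector $X(u)$ has the law of $yx$ times an independent fair bit. Together with the mirror symmetry, this gives both facts.

In case (B), for $u\in\mathcal C$ the gate equals $\mathbb 1[y=1]$, which gives fact 2. The class means lie on opposite halves of the first axis, so every half-space through zero has positive mass. Since $yx_1>\|x_\perp\|_1$, fact 1 follows by compactness.

*Part (a).* The martingale law of large numbers gives $u_t-\frac1t\sum_{s<t}g(w_s)\to0$. We have $g=g^0+O(\theta)$. By fact 1, $u_t$ eventually lies in a fixed compact subset of $\mathcal C$. There, fact 2 and the mirror symmetry give $|g_\perp(u)|\le C\theta|u_\perp|$. Hence
$$\limsup|u_{t,\perp}|\le C\theta\limsup|u_{t,\perp}|.$$
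For small $\theta$ this forces $u_{t,\perp}\to0$. So $u_t\to g(e_1)$, a positive multiple of $e_1$.

*Part (b).* By Lemma 1 and Proposition 1(a), the limit set is almost surely an internally chain transitive set avoiding zero. Under $\rho^0$, each half-space has positive mass, so the variances of the $X_j(u)$ are bounded below. By Proposition 3, uniformly in $u$, we have $h_1\to1$ and $|h_j|\le1+o(1)$. By (8), all compact invariant sets approach the face $\{1\}\times[-1,1]^{d-1}\subset\mathcal C$.

On $\mathcal C$, the contribution of $\rho^0$ to (3) vanishes. This follows from fact 2 and (6) with $\varphi(t)=t\kappa_n(t)$. The remaining contribution carries the factor $\theta\sqrt B\to b$. Proposition 3 therefore gives $h\to h^\infty$ in $C^1$ on compact subsets of $\mathcal C$, where
$$h_1^\infty=1,\qquad h_j^\infty(u)=\psi\big(b\,\partial_jF^1(u)/s_j\big)\quad(j\ge2).$$
On the plane $u=(1,z)$, the mean value theorem writes the limiting flow as
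$$\dot z_j=\psi\big(b\,\partial_jF^1/s_j\big)-\psi\big(\psi^{-1}(z_j)\big)=\Theta_j(z)\,\partial_jJ(z),\tag{9}$$
with smooth $\Theta_j>0$. So $J$ is a strict Lyapunov function.

Its critical points lie in a compact subset of $(-1,1)^{d-1}$, since $\nabla F^1$ is bounded. Being nondegenerate, they are finitely many. At each, the Jacobian has eigenvalue $-1$ and the eigenvalues of $\operatorname{diag}(\Theta)\nabla^2J$. The latter are real and have the same signs as those of $\nabla^2J$.

Take any sequence of internally chain transitive sets as $\theta\to0$, and a subsequential Hausdorff limit $\mathcal L$. Flows converge uniformly on bounded time intervals, so chains pass to the limit, and $\mathcal L$ is internally chain transitive for the limiting flow. By (8), it lies in $\{1\}\times(-1,1)^{d-1}$. For a flow with a strict Lyapunov function and finitely many equilibria, such a set is a single equilibrium [Benaïm, 1999, Proposition 6.4 and Corollary 6.6].

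A hyperbolic equilibrium persists under small $C^1$ perturbations, with the same stability type, as the only invariant set in a fixed neighborhood. So for small $\theta$, every internally chain transitive set is one of these perturbed equilibria. Proposition 1(b) excludes those that do not come from local maxima, and Proposition 1(c) populates the rest. By the mirror symmetry, $h(e_1)$ is a multiple of $e_1$, so it is the equilibrium corresponding to $z=0$.

*Part (c).* By (1),
$$\nabla^2J_a(0)=b\,aH^1-D_a/c_\beta.$$
This is negative definite for both signs if $b<b_c$, and has a positive eigenvalue for some sign if $b>b_c$. The $C^1$ convergence and (9), which did not use nondegeneracy, transfer this to the equilibria on the axis. Proposition 1 gives the claims on either side of $b_c$. Finally, $(\psi^{-1})'\ge1/c_\beta$. So for small $b$, both $J_a$ are strongly concave with maximum at $0$, and (b) gives collapse. ∎

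Both corollaries use the following observation. Suppose
$$J'(z)=z\big(bL(z)-s\psi^{-1}(z)/z\big),\tag{10}$$
where $L$ is smooth, even, positive and nonincreasing on $[0,1]$. By Proposition 2, $\psi^{-1}(z)/z$ increases on $(0,1)$ from $1/c_\beta$ to $\infty$, with positive derivative. Put $b_c=s/(c_\beta L(0))$. For $b<b_c$, the only critical point is a maximum at $0$. For $b>b_c$, the critical points are a minimum at $0$ and two maxima $\pm z_*$, with $z_*\to1$ as $b\to\infty$. All are nondegenerate.

**Proof of Corollary 1.** (a) Put $\theta=\mu^2$, so that $\mu_1=\nu-\theta/(4\nu)$ and $\mu_3=\nu+\theta/(4\nu)$. Taylor expansion in $\mu$ verifies Assumption 1(A), with $x\mid y\sim\mathcal N(y\nu e_1,I)$ under $\rho^0$ and $s=2^{-1/2}$. With $r=\sqrt{1+z^2}$ and $\Phi$ the normal distribution function, it gives
$$F^1(1,z)=\frac{z^2\phi(\nu/r)}{4r}-\frac{2\Phi(\nu/r)-1}{8\nu}.$$
The derivative is $zL(z)$, where, with $t=1/r^2$,
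$$L(z)=\tfrac14\sqrt t\,\phi(\nu\sqrt t)\,\big[1+2t+\nu^2t(1-t)\big].$$
For $\nu\le1$, both $\sqrt t\,\phi(\nu\sqrt t)$ and the bracket increase on $t\in[1/2,1]$. So (10) applies to $J_+$, with $L(0)=\frac34\phi(\nu)$. Substituting $\theta=4\nu^2/\omega^2$ gives $b_c^2/\theta^2=B_c$.

Since $\mathbb E[yx]=\nu e_1$ for every $\theta$, the function $F^1$ is even. Thus $J_-'(z)=-z\big(bL(z)+s\psi^{-1}(z)/z\big)$, and negative neurons converge to the negative first axis. Theorem 3(b) gives the stated limits. When both positive features occur, the limiting network is positive at both $(0,1)$ and $(0,-1)$, which no linear predictor allows.

(b) At $u=e_1$, Proposition 3 gives $h_1\to1$. For $j=2$ it applies with $\tau=0$ and $s=\mu/\sqrt2$. The negative class contributes a vanishing fraction of (3), so
$$\partial_2h_2(e_1)=(1+o(1))\sqrt B\,\frac{c_\beta}s\,\frac{\mu^2\phi(\mu_1/\sigma)}{2\sigma}\to\sqrt\lambda.$$
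The only equilibrium on the positive first axis is $h(e_1)$. Its eigenvalues are $-1$ and $\partial_2h_2(e_1)/h_1(e_1)-1$. Apply Proposition 1. ∎

**Proof of Corollary 2.** For $z\in[-1,1]^2$, up to an additive constant,
$$F^1(1,z)=\frac{n_+-n_-}{2\sqrt{2\pi}},\qquad n_+^2=\zeta^2+z_2^2+\zeta^2z_3^2,\quad n_-^2=\zeta^2+\zeta^2z_2^2+z_3^2.$$
Since $n_+\ge\zeta n_-$, we have $\zeta^2/n_+-1/n_-<0$. So $\partial_3J_+$ is $z_3$ times a negative function. All critical points have $z_3=0$, where the Hessian is diagonal and negative in that direction. Along $z_3=0$, (10) holds with
$$L(z)=\frac1{2\sqrt{2\pi}}\Big(\frac1{\sqrt{\zeta^2+z^2}}-\frac\zeta{\sqrt{1+z^2}}\Big),$$
which is positive and decreasing on $[0,1]$. This gives $b_c$. Negative neurons behave in the same way, with coordinates 2 and 3 exchanged.

For SGD, and for Adam below $b_c$, all features depend only on $x_1$. On the minority, $x_1$ is independent of $y$, so the error is $1/2$.

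Above $b_c$, the features tend to $(1,\pm z_*,0)$ and $-(1,0,\pm z_*)$. Give them output weights $+1$ and $-1$, respectively. For small $\theta$, only the correct features are active on a majority point. As $\theta\to0$, the network tends to
$$2x_1+\max(|x_1|,z_*|x_2|)-\max(|x_1|,z_*|x_3|).$$
This misclassifies a positive minority point only if $|x_2|\le3|x_1|/z_*+|x_3|$. That event has probability at most $\frac2\pi\zeta(3/z_*+1)<3\zeta/z_*$. The negative class is symmetric, and the strict bound persists for small $\theta$. ∎

### A.4 Auxiliary Results

**Lemma 1.** *Suppose $g_1(w)\ge c>0$ for all $w$, and $\mathbb E|x|^2\le C$. For $\epsilon\le1$ and $B\ge B_0(c,C,\beta_1,\beta_2)$, a positive Adam neuron satisfies $\liminf u_{t,1}>0$ almost surely.*

*Proof.* Let $G$ be the history of first gradient coordinates at step $t$. Let $\bar G$ be the history of their conditional means $g_1(w_t),g_1(w_{t-1}),\dots$, padded with zeros. Then $A_\epsilon(\bar G)\ge p_0c/\sqrt{1+C}$ and $\|\bar G\|_q\ge\sqrt{q_0}\,c$.

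Apply (5) with $n=1$ if $\|G-\bar G\|_q\le\|\bar G\|_q/2$, and with $n=0$ otherwise. This gives
$$|A_\epsilon(G)-A_\epsilon(\bar G)|\le C'\sum_k\sqrt{q_k}\,e_{t-k},\qquad e_t=|G_{t,1}-g_1(w_t)|.$$
The conditional second moment of $e_t$ is at most $C/B$. By the martingale law of large numbers, $\limsup\frac1t\sum_{s\le t}e_s\le\sqrt{C/B}$. For large $B$, the average update is therefore eventually bounded below by a positive constant. The bias-correction errors are summable. ∎

## B Discussion

Our results have several limitations. Like the theory of Vasudeva et al., they use correlation loss and a fixed output layer, and they describe infinite-time limits. They also require fresh samples and $\beta_2>0$.

Theorem 1 restricts the possible limits but does not assert convergence. Theorem 3 does assert convergence, in the weak-signal regime. Its threshold is asymptotic and, in general, concerns the stability of the linear solution, so other features may coexist with that solution below $b_c$. Corollaries 1(a) and 2 give cases where the threshold is global.

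Finally, the statements about populated sets use a step size that is small relative to the initialization. For very small initializations, the almost sure statements still hold. However, shared batches may then send all neurons of one sign to the same feature, and we do not estimate the probability of this event.
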